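# A Sharp Stabilizability Threshold and the Speed of Riccati Iterations for Large Gaussian Markov Jump Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Linear systems with Markovian jumps and multiplicative noise are standard models in engineering and economics. Their optimal control leads to coupled Riccati equations, whose theory starts from the hypothesis that the system is stabilizable [2, 4]. Numerical methods for these equations are often compared on Gaussian test matrices. Ivanov [9] does so for the fixed-point iteration, its Gauss–Seidel modification and the LMI approach. In his Table 1 the iteration counts rise steeply with the dimension, while the ratio of the two average counts stays between 0.71 and 0.75.

These experiments raise two questions. When is a large random system stabilizable at all? And how fast are the iterations when it is? We answer both in the limit of large dimension, for the ensembles specified below.

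We study the system

$$x(t+1)=\sum_{l=0}^r w_l(t)\big(A_l(\eta_t)x(t)+B_l(\eta_t)u(t)\big),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$

Here $w_0=1$, the noises $w_1,\dots,w_r$ are white, uncorrelated and of unit variance, and $\eta_t$ is an independent Markov chain on $\{1,\dots,N\}$ with transition matrix $P=(p_{ij})$.

Put $s=r+1$. Stack the matrices $A_l(j)$ into an $sn\times n$ matrix $A_j$, and the $B_l(j)$ into $B_j$. Write $\hat Y=I_s\otimes Y$. For $Y\ge0$ and weights $q_j,\kappa_j\ge0$, let

$$\mathcal P_j(Y)=\min_F\big[q_jI+\kappa_jF^*F+(A_j+B_jF)^*\hat Y(A_j+B_jF)\big].$$

The minimum is in the semidefinite order, and is attained at $F=-(\kappa_jI+B_j^*\hat YB_j)^\dagger B_j^*\hat YA_j$. The Riccati equations are

$$X(i)=\mathcal P_i(Y(i)),\qquad Y(i)=\sum_jp_{ij}X(j),\qquad i=1,\dots,N. \tag{2}$$

As in [9], we often use $Y$ as the unknown. The fixed-point iteration is then $\mathcal T(Y)(i)=\sum_jp_{ij}\mathcal P_j(Y(j))$.

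For gains $F(1),\dots,F(N)$, put $K_j=A_j+B_jF(j)$ and $L_j(Z)=K_j^*\hat ZK_j$. For a nonnegative matrix $W$, the operators

$$\mathcal L_W(Z)(i)=\sum_jw_{ij}L_j(Z(j)),\qquad \Lambda_W(Z)(i)=L_i\Big(\sum_jw_{ij}Z(j)\Big)$$

have the same spectral radius, which we denote by $\operatorname{spr}$.

**Definition 1.1.** *The optimal growth rate of (1) is $\rho_n=\inf_F\operatorname{spr}\mathcal L_P$.*

The system is mean-square stabilizable if and only if $\rho_n<1$ [2, 4]. We make the following assumption throughout.

**(G)** *The entries of $A_l(j)$ and $B_l(j)$ are independent centred Gaussians with variances $a_{jl}^2/n$ and $b_{jl}^2/n$, where $a_{jl},b_{jl}>0$. We have $m=\lfloor\alpha n\rfloor$ with $\alpha>0$, and all parameters other than $n$ and $m$ are fixed. The matrix $P$ is irreducible and aperiodic. Put $d_0=N$ if all entries of $P$ are positive (written $P>0$), and $d_0=1$ otherwise. We require $\alpha_0:=s-1/d_0>0$.*

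Thus either $r\ge1$, or $P>0$ and $N\ge2$. We call the ensemble *uniform* if $a_{jl}=a$, $b_{jl}=b$, and every row of $P$ has $d$ entries equal to $1/d$. In that case we put $\sigma^2=sa^2$.

Section 2 reduces one step of the iteration to a scalar recursion.

Section 3 contains the main result. For $\alpha<\alpha_0$, the rate $\rho_n$ converges almost surely to a number $\rho$ determined by that recursion. If $P>0$ and $\alpha\ge\alpha_0$, it converges to zero. So stabilizability has a sharp threshold at $\rho=1$. For uniform ensembles with $\alpha<\alpha_0$,

$$\boxed{\ \rho=\sigma^2\Big(1-\frac{\alpha}{r+1-1/d}\Big).\ } \tag{3}$$

For every ensemble (G) we also find the first-order term of $\rho$ as $\alpha\to0$.

Section 4 treats positive scalar weights, in the same range of $\alpha$ and with $\rho<1$. The convergence factors of both iterations have deterministic limits, and we compute them for uniform ensembles.

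That too much noise prevents stabilization is the uncertainty threshold principle of Athans, Ku and Gershwin [1]; see also [15]. Jia, Ni and Wang [10] study the optimal stabilizing rate of a given system, and Damm, Sato and Vierling [3] compare Jacobi and Gauss–Seidel schemes for coupled Lyapunov equations. The closest random matrix results are those of Vakili and Hassibi [14], on limiting spectra of Riccati recursions with time-varying random coefficients, and of Zavatone-Veth [16], on the Lyapunov equation of one fixed Gaussian matrix.

A limiting spectrum does not decide stabilizability, since a single bad direction destroys it. Our main task is to control the largest and smallest eigenvalues over an unbounded horizon.

The letters $c,C$ denote positive constants independent of $n$ and of the iteration number. We write $\asymp$ for a two-sided inequality with such constants.

## 2. The limit equations

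Write $A_j=\Delta_j\mathbf c_j$ and $B_j=\Delta_j'\mathbf d_j\Pi$, where $\Delta_j=\operatorname{diag}_l(a_{jl})$ and $\Delta'_j=\operatorname{diag}_l(b_{jl})$. The arrays $\mathbf c_j$ and $\mathbf d_j$ have $s\times1$ and $s\times\lceil\alpha\rceil$ blocks, each an $n\times n$ matrix with $N(0,1/n)$ entries. The matrix $\Pi=\operatorname{diag}(1,\dots,1,\varpi)$ is a coordinate projection of rank $m$.

In the *limit model* the blocks are free circular elements and $\varpi$ is a projection free from them. They generate a $C^*$-algebra $\mathcal A$ with a faithful trace $\tau$. For a matrix over $\mathcal A$, $\tau$ denotes the sum of the traces of the diagonal entries, so $\tau(\Pi)=\alpha$. Inverses on the input side are taken on the range of $\Pi$.

We use three known facts.

**(F1) Strong convergence.** Almost surely, the normalized trace and the norm of every polynomial in the blocks, their adjoints and $\varpi$ converge to their values in $\mathcal A$. This is the theorem of Fan, Sun and Wang [5] on GOE and deterministic matrices, which extends [6], applied to off-diagonal blocks of GOE matrices. The statement passes to matrices of polynomials, and to inverses of elements that are invertible in the limit.

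**(F2) Free Poisson laws** [11]. Let $\mathbf c$ be a column and $\mathbf d$ a matrix of free circular elements, free from the entries of $S\ge0$ and of projections $E,E'$.

- The free cumulants of $\mathbf c^*S\mathbf c$ are $\tau(S^k)$.
- If $\tau(E)=\xi$, the support of $\mathbf c^*E\mathbf c$ has trace $\min(\xi,1)$, and its nonzero spectrum is at least $(1-\sqrt\xi)^2$.
- If $\tau(E)>\tau(E')$, then $E\mathbf dE'$ is bounded below by $\sqrt{\tau(E)}-\sqrt{\tau(E')}$ on the range of $E'$.

**(F3) Rapid decay** [8, Sections 3–4]. A polynomial $f\in\mathcal A$ of degree $k$ satisfies $\|f\|\le C(k+1)^C\,\tau(f^*f)^{1/2}$.

We also use the elementary fact that, for an invertible $V$ and a projection $E$,

$$V^*EV\ge\|V^{-1}\|^{-2}E',\qquad \tau(E')=\tau(E), \tag{4}$$

where $E'$ is the support of $V^*EV$.

The same coefficients occur at every step of the iteration. The first lemma removes this dependence. It extends the classical fact that a power of a circular element has the same singular value distribution as a product of free copies; see [11, 12].

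Let $\mathcal D\subset\mathcal A$ be the closed span of the words in which starred and unstarred circular letters are equal in number, and no prefix has more unstarred than starred ones. This is a $C^*$-algebra, and it contains all iterates of $\mathcal T$ from a scalar starting point.

**Lemma 2.1.** *The joint distribution of $\varpi$ and the elements $\mathsf c^*z\,\mathsf c'$, where $z\in\mathcal D$ and $\mathsf c,\mathsf c'$ are circular generators, is unchanged when the outer letters $\mathsf c,\mathsf c'$ are replaced by copies free from $\mathcal A$.*

*Proof.* It suffices to treat words $z$. Read a product of the given elements from left to right, going up at a starred letter and down at an unstarred one. The outer letters are exactly the steps between heights 0 and 1.

By the free Wick formula, the trace is a sum over noncrossing pairings that match each circular letter with an adjoint of the same letter. The weight of a pairing depends only on the pairing and on the positions of $\varpi$. The letters enclosed by a pair are matched among themselves, so the two letters of the pair join the same two heights. Thus outer letters are paired only with outer letters, and renaming them changes no term. □

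Since $\tau$ is faithful, this replacement is a trace-preserving isomorphism of the generated $C^*$-algebras. So in studying one step we may assume that the coefficients are free from the inputs. We call this *decoupling*.

For $Y\ge0$ define

$$e_Y(t)=\tau\big(tY(1+tY)^{-1}\big),\qquad v_Y(t)=t\frac{d}{dt}e_Y(t).$$

The function $e_Y$ determines the law of $Y$ and increases with $Y$. Differentiating under the trace gives $|t\,\frac{d}{dt}v_Y|\le v_Y$.

Let $Y(j)\in\mathcal D$ be positive and invertible, and write $e_j,v_j$ for its functions. Assume that $\alpha<s$ or that all $\kappa_j>0$. For $x\ge0$, let $h=h_j(x)>0$ be the root of

$$\kappa_jh+\sum_l(1-\pi_{jl})\,e_j(t_{jl})=\alpha,\qquad t_{jl}=a_{jl}^2x+b_{jl}^2h,\qquad \pi_{jl}=\frac{a_{jl}^2x}{t_{jl}}. \tag{5}$$

The left side increases strictly in $h$ and is nonincreasing in $x$. So the root is unique, smooth and nondecreasing in $x$. Put

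$$\mu_j(x)=q_jx+\sum_l\pi_{jl}\,e_j(t_{jl}).$$

The next lemma is of Marchenko–Pastur type; compare [7].

**Lemma 2.2.** *Let $Y'=\mathcal T(Y)(i)$, $t>0$, $e'=e_{Y'}(t)$ and $g=t(1-e')$. Then*

$$e'=\sum_j\mu_j(p_{ij}g). \tag{6}$$

*For $x>0$,*

$$x\frac{d\mu_j}{dx}\ge\sum_l\Big(\frac1{v_j(t_{jl})}+\frac1{\pi_{jl}e_j(t_{jl})}\Big)^{-1}, \tag{7}$$

*so (6) determines $e'$. Finally, let $L_j$ use the minimizing gain for $Y(j)$. For $Z\in\mathcal D$ put $u_{j,Z}(t)=\tau\big(Z(t^{-1}+Y(j))^{-1}\big)$. Then*

$$p_{ij}\,\tau\big((t^{-1}+Y')^{-1}L_j(Z)\big)=\sum_l\big[u_{j,Z}(t_{jl}(p_{ij}g))-u_{j,Z}(t_{jl}(0))\big]. \tag{8}$$

*Proof.* Decouple. Let $J$ have block rows $\beta=(j,l)$ and block columns $0,\dots,N$, with nonzero blocks $J_{\beta0}=\sqrt{p_{ij}}A_l(j)$ and $J_{\beta j}=B_l(j)$. Put

$$H=\operatorname{diag}\Big(t^{-1}+\sum_jp_{ij}q_j,\ \kappa_1\Pi,\dots,\kappa_N\Pi\Big)+J^*\operatorname{diag}_\beta(Y(j))\,J.$$

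The input blocks of $H$ are invertible, by (F2) if $\kappa_j=0$. Their Schur complement is $t^{-1}+Y'$. Hence $G=H^{-1}$ exists. Put $g_\nu=\tau(G_{\nu\nu})$, so that $g_0=g$.

Let $s_{\beta\nu}$ be the variance of the block $J_{\beta\nu}$. Put $t_\beta=\sum_\nu s_{\beta\nu}g_\nu$ and $V_\beta=(JGJ^*)_{\beta\beta}$. Pairing the first letter in the Wick formula gives, for $y\in\mathcal A$,

$$\tau\big(J_{\beta\nu}^*\,y\,(JG)_{\beta\nu}\big)=s_{\beta\nu}g_\nu\,\tau\big(y-yV_\beta Y(j)\big). \tag{9}$$

The formula applies to $G$ through its norm-convergent Neumann series. Summing over $\nu$ gives $\tau\big((1+t_\beta Y(j))yV_\beta\big)=t_\beta\tau(y)$. Therefore

$$\tau(yV_\beta)=\tau\big((t_\beta^{-1}+Y(j))^{-1}y\big). \tag{10}$$

For $y=Y(j)$, the right side of (9) is thus $s_{\beta\nu}g_\nu e_j(t_\beta)/t_\beta$. Taking traces of the diagonal blocks of $HG=1$ now gives (5), with $x=p_{ij}g$ and $h=g_j$, and then (6).

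By block inversion, the part of $JGJ^*$ belonging to mode $j$ is

$$p_{ij}K_j(t^{-1}+Y')^{-1}K_j^*+B_j(\kappa_j+B_j^*\hat Y(j)B_j)^{-1}B_j^*.$$

Apply (10) with $y=Z$, sum over $l$, and subtract the limit as $t\to0$. This gives (8).

For (7), consider

$$q_jx+\kappa_jh-\alpha\log h+\sum_l\tau\log\big(1+(a_{jl}^2x+b_{jl}^2h)Y(j)\big).$$

This function is convex in $(\log x,\log h)$. Its minimizer in $h$ is $h_j(x)$, and its derivative in $\log x$ there is $\mu_j$. Hence $x\,d\mu_j/dx$ is the minimum over $\zeta$ of its Hessian in the direction $(1,1-\zeta)$. Omitting indices, the $l$-th summand contributes

$$v\,(1-(1-\pi)\zeta)^2+e\,\pi(1-\pi)\zeta^2\ \ge\ \Big(\frac1v+\frac1{\pi e}\Big)^{-1}.$$

The other contributions are nonnegative. □

## 3. The case of zero weights: the threshold

In this section $q_j=\kappa_j=0$, so $\mathcal T$ is monotone and homogeneous. For every finite system and every $k$,

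$$\min_i\lambda_{\min}\big(\mathcal T^k(I)(i)\big)\le\rho_n^k\le\max_i\|\mathcal T^k(I)(i)\|. \tag{11}$$

The left inequality holds because $\mathcal T\le\mathcal L_P$ for all gains.

For the right one, let $\omega^k$ exceed the maximum. Using the $k$ minimizing gains periodically shows that the increasing iteration $Y\mapsto I+\mathcal T(Y)/\omega$, started at zero, is bounded. Its limit satisfies $Y\ge I$ and $\mathcal T(Y)=\omega(Y-I)$. The minimizing gains at $Y$ therefore have $\operatorname{spr}\mathcal L_P<\omega$.

We will show that the two sides of (11) differ by a bounded factor in the limit model. Assume $\alpha<\alpha_0$ until Theorem 3.1.

**Lemma 3.1.** *Let $Y\in\mathcal D$ be positive and invertible, and decouple.*

*(i) If the spectral projection of $Y$ for $(\theta,\infty)$ has trace at most $\alpha/(2s)$, then $\mathcal P_j(Y)\le C\theta$.*

*(ii) If the spectral projection for $[\theta,\infty)$ has trace at least $\xi>\alpha/s$, then $\mathcal P_j(Y)\ge c\theta\,\mathbf c_j^*E_j\mathbf c_j$. Here $E_j$ is a projection of trace at least $s\xi-\alpha$, built from $Y$, $\mathbf d_j$ and $\Pi$.*

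*Proof.* Let $E$ be the spectral projection in question.

(i) By (F2), $\hat EB_j$ maps onto the range of $\hat E$ and has a right inverse of norm at most $C$. So some gain of bounded norm has $\hat EK_j=0$. For this gain, $K_j^*\hat YK_j\le\theta\|K_j\|^2$.

(ii) Let $E''\le\hat E$ be the range projection of $\hat EB_j$. Its trace is at most $\alpha$, and $(\hat E-E'')B_j=0$. For every gain,

$$K_j^*\hat YK_j\ge\theta A_j^*(\hat E-E'')A_j.$$

Apply (4) with $V=\Delta_j$. □

Put $Y_k=\mathcal T^k(1)$ in the limit model. Since $d_0(s-\alpha)>1$, part (ii) with $\xi=1$ and (F2) show inductively that every $Y_k(i)$ is invertible. Its function $e_{k,i}$ is therefore given by the scalar recursion (5)–(6), started at $e_{0,i}(t)=t/(1+t)$.

If $P>0$, then $Y_k(i)\asymp Y_k(j)$. Indeed, for $k\ge1$ both are combinations of the same positive elements with fixed positive coefficients.

Put $e_-=(\alpha+1/d_0)/s<1$, and fix $e_+$ with $\max(e_-,\tfrac12)<e_+<1$. The following estimate is the heart of the argument. It prevents the spectrum from separating into two parts that grow at different rates.

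**Lemma 3.2.** *There is $\delta>0$ such that, for all $k,i,t$,*

$$e_{k,i}(t)\le e_+\quad\Longrightarrow\quad v_{k,i}(t)\ge\delta\,e_{k,i}(t).$$

*Proof.* We use induction on $k$. The case $k=0$ holds for $\delta\le1-e_+$.

Let $e'=e_{k+1,i}(t)\le e_+$ and $g=t(1-e')$. For the modes $j$ with $p_{ij}>0$, evaluate (5) at $x=p_{ij}g$. Writing $e_j=e_{k,j}$, we have

$$\sum_le_j(t_{jl})=\alpha+\mu_j,\qquad \sum_j\mu_j=e'<1. \tag{12}$$

For fixed $j$, the numbers $t_{jl}$ are comparable with each other. So are the $\pi_{jl}$, and so are the $1-\pi_{jl}$. By (5), some $1-\pi_{jl}$ is at least $\alpha/s$. Hence $\pi_{jl}\le1-c_1$ for all $j,l$, with a constant $c_1>0$.

We claim that, if $\delta$ is below a fixed constant,

$$v_j(t_{jl})\ge\delta\,e_j(t_{jl})\qquad\text{for all }j,l. \tag{13}$$

If $e_j(t_{jl})\le e_+$, this is the induction hypothesis. Otherwise we show that $e_j(t_{jl}/C)\le e_-$, distinguishing two cases.

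- Suppose $\mu_j\le1/d_0$. By (12), $e_j(t_{jl'})\le e_-$ for some $l'$, and $t_{jl'}\asymp t_{jl}$.
- Suppose $\mu_j>1/d_0$. Then $P>0$. Also $\pi_{jl}\ge c$, so $t_{jl}\le Cg$. Some other mode $j'$ has $\mu_{j'}\le1/N$, and hence $e_{j'}(t_{j'l'})\le e_-$ for some $l'$. Now use $t_{j'l'}\ge cg$ and $Y_k(j)\le CY_k(j')$.

In both cases $e_j$ rises by at least $e_+-e_-$ on $[t_{jl}/C,\,t_{jl}]$. Since $|t\frac d{dt}v_j|\le v_j$, it follows that $v_j(t_{jl})\ge(e_+-e_-)/C$. This constant does not depend on $\delta$, which proves (13).

Put $w=de'/d\log g$. By (6), (7) and (13),

$$w\ge\sum_{j,l}\frac{\delta\,\pi_{jl}e_j(t_{jl})}{\pi_{jl}+\delta}\ge\frac{\delta e'}{1-c_1+\delta}.$$

Since $t=g/(1-e')$,

$$\frac{e'}{v_{k+1,i}(t)}=\frac{e'}w+\frac{e'}{1-e'}\le\frac{1-c_1}{\delta}+1+\frac1{1-e_+}.$$

The right side is at most $1/\delta$ when $\delta$ is small. □

Define $\theta_{k,i}$ by $e_{k,i}(1/\theta_{k,i})=\tfrac12$, and put $\theta_k=\theta_{k,1}$.

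**Lemma 3.3.** *We have $c\theta_k\le Y_k(i)\le C\theta_k$ for all $k,i$, and $\theta_{k+1}\asymp\theta_k$.*

*Proof.* Integrating Lemma 3.2 gives

$$e_{k,j}(c/\theta_{k,j})\le\frac\alpha{4s},\qquad e_{k,j}(C/\theta_{k,j})\ge e_+.$$

By the first inequality, the spectral projection of $Y_k(j)$ for $(\theta_{k,j}/c,\infty)$ has trace at most $\alpha/(2s)$. By the second, for a small constant $c'$ the projection for $[c'\theta_{k,j},\infty)$ has trace at least $\xi=(e_-+e_+)/2$. Note that $s\xi-\alpha>1/d_0$. Lemma 3.1 gives

$$c\,\theta_{k,j}\,\mathbf c_j^*E_j\mathbf c_j\le\mathcal P_j(Y_k(j))\le C\theta_{k,j},\qquad \tau(E_j)\ge s\xi-\alpha.$$

If $d_0=1$, each $\mathbf c_j^*E_j\mathbf c_j$ is bounded below by (F2). If $P>0$, the $\theta_{k,j}$ are comparable, and (F2) applies to $\sum_j\mathbf c_j^*E_j\mathbf c_j$ because $N(s\xi-\alpha)>1$. In both cases

$$Y_{k+1}(i)\asymp\sum_jp_{ij}\theta_{k,j}.$$

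In particular $\theta_{k+1,i}\asymp\sum_jp_{ij}\theta_{k,j}$. Some power of $P$ is positive, so $\theta_{k,i}\asymp\theta_k$. The lemma follows. □

**Theorem 3.1.** *Assume (G).*

*(i) If $\alpha<\alpha_0$, then $\rho=\lim_k\theta_k^{1/k}$ exists in $(0,\infty)$, we have $\theta_k\asymp\rho^k$, and $\rho_n\to\rho$ almost surely.*

*(ii) For a uniform ensemble with $\alpha<\alpha_0$, the number $\rho$ is given by (3).*

*(iii) If $P>0$ and $\alpha\ge\alpha_0$, then $\rho_n\to\rho:=0$ almost surely.*

*In these cases, almost surely for all large $n$, the system is stabilizable if $\rho<1$ and is not stabilizable if $\rho>1$.*

*Proof.* (i) By (F1), (11) and Lemma 3.3, almost surely

$$(c\theta_k)^{1/k}\le\liminf_n\rho_n\le\limsup_n\rho_n\le(C\theta_k)^{1/k}\qquad\text{for every }k.$$

Since $c^k\le\theta_k\le C^k$, letting $k\to\infty$ proves all the assertions.

(ii) All modes have the same function $e_k$. By (12), if $e_{k+1}(t')=e'$, then the common value $t$ of the $t_{jl}$ satisfies $e'=d(se_k(t)-\alpha)$. This relation has the fixed point

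$$e_*=\frac\alpha{s-1/d}\in(0,1).$$

There (5) gives $\pi=1/(sd)$. Also $\pi t=a^2t'(1-e_*)/d$. Hence

$$e_{k+1}^{-1}(e_*)=\frac{e_k^{-1}(e_*)}{\sigma^2(1-e_*)}.$$

By Lemma 3.3, $e_k^{-1}(e_*)\asymp1/\theta_k$. So $\rho=\sigma^2(1-e_*)$.

(iii) First let $\alpha<\alpha_0$. Put $e_*=\alpha/\alpha_0$ and $T_k=\min_ie_{k,i}^{-1}(e_*)$, and apply (12) at $t=T_{k+1}$. Some $j$ has $\mu_j\ge e_*/N$, and then $\sum_le_j(t_{jl})\ge se_*$. So some $t_{jl}$ is at least $T_k$, and some $\pi_{jl'}$ is at least $e_*/(sN)$. Consequently

$$T_{k+1}(1-e_*)=g\ge c\,e_*T_k,$$

with $c$ independent of $\alpha$. Thus $\rho\le C(1-e_*)/e_*$, which tends to zero as $\alpha\uparrow\alpha_0$. Adding inputs cannot increase $\rho_n$, and (iii) follows. □

For general ensembles we now find the effect of a small number of inputs. Put

$$\sigma_j^2=\sum_la_{jl}^2,\qquad \xi_j=\frac{\sum_la_{jl}^4}{\sigma_j^4},\qquad \beta_j=\frac{\sum_la_{jl}^2b_{jl}^2}{\sigma_j^2\sum_lb_{jl}^2}.$$

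Let $\rho_0$ and $y^0$ be the Perron root and right Perron vector of $(p_{ij}\sigma_j^2)$. Let $\nu$ be the stationary law of the stochastic matrix $\hat p_{ij}=p_{ij}\sigma_j^2y^0_j/(\rho_0y^0_i)$. Define $M$ by

$$M_i=1+\sum_j\hat p_{ij}^{\,2}\,\xi_jM_j. \tag{14}$$

Under (G), the row sums of $(\hat p_{ij}^{\,2}\xi_j)$ are below one, so $M$ is unique.

**Theorem 3.2.** *Under (G), as $\alpha\to0$,*

$$\rho=\rho_0\Big(1-\alpha\sum_j\nu_j\beta_jM_j+o(\alpha)\Big).$$

*If $m=o(n)$ replaces $m=\lfloor\alpha n\rfloor$, then $\rho_n\to\rho_0$ almost surely.*

*Proof.* In this proof all constants are independent of $\alpha$. Consider one step $Y=Y_k\mapsto Y'=Y_{k+1}$. Put $y_j=\tau(Y(j))$ and $M_{k,j}=\tau(Y(j)^2)/y_j^2$.

After decoupling, $\mathcal P_j(Y(j))=\mathbf c_j^*S_j\mathbf c_j$. Here $0\le S_j\le S_j^0:=\Delta_j\hat Y(j)\Delta_j$, and the support of $S_j^0-S_j$ has trace $\alpha$. In the tracial $L^p$ norms, Hölder's inequality gives

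$$\tau(S_j^0-S_j)\le\alpha^{1/2}\|S_j^0\|_2,\qquad 0\le\tau\big((S_j^0)^2-S_j^2\big)\le2\alpha^{1/3}\|S_j^0\|_3^2. \tag{15}$$

By (F2), the $p$-th free cumulant of $Y'(i)$ is $\sum_jp_{ij}^{\,p}\tau(S_j^p)$.

Each term $p_{ij}a_{jl}^2y_j$ is at most a fraction $1-c$ of the sum of these terms over $j,l$. This is clear if $s\ge2$. If $P>0$, it follows from $y_j\asymp y_{j'}$.

Let $U$ and $V$ be the maxima over $j$ of $\tau(Y(j)^2)/y_j^2$ and $\tau(Y(j)^3)/y_j^3$. The moment–cumulant relations and (15) give

$$U'\le1+\frac{(1-c)U}{(1-\sqrt{\alpha U})^2},\qquad V'\le3U'+\frac{(1-c)V}{(1-\sqrt{\alpha U})^3}.$$

By induction, $U$ and $V$ are bounded uniformly in $k$ and in small $\alpha$.

Therefore $e_j(t)=ty_j-M_{k,j}(ty_j)^2+O((ty_j)^3)$. Also $e_j(t)\ge ty_j/(1+Uty_j)$ by Jensen's inequality. So (5) gives $h_j(0)y_j=\alpha/\sum_lb_{jl}^2+O(\alpha^2)$. Differentiating (6) at $t=0$ yields

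$$y_i'=\sum_jp_{ij}\sigma_j^2\big(1-\alpha\beta_jM_{k,j}+O(\alpha^2)\big)y_j. \tag{16}$$

The second cumulant and (15) give

$$M_{k+1,i}=1+\sum_j\big(p_{ij}\sigma_j^2y_j/y_i'\big)^2\xi_jM_{k,j}+O(\alpha^{1/3}).$$

By (16) and the Perron–Frobenius theorem, for large $k$ the direction of $y$ is within $o(1)$ of that of $y^0$ as $\alpha\to0$. The last recursion is then a small perturbation of the contraction (14). Hence $\limsup_k|M_{k,j}-M_j|=o(1)$. By Lemma 3.3, the growth rate of $y$ is $\rho$. First-order perturbation of the Perron root in (16) proves the expansion.

Now let $m=o(n)$. Adding inputs gives $\liminf\rho_n\ge\rho(\alpha)$ for every small $\alpha$, and hence $\liminf\rho_n\ge\rho_0$.

For the upper bound take $F=0$. Then $Z=\mathcal L_P^k(1)(i)$ is a positive polynomial of degree $2k$. Lemma 2.1 and (F2) give $\tau(Z)\le C\rho_0^k$. By (F3) and $\tau(Z^2)\le\|Z\|\tau(Z)$, we get $\|Z\|\le Ck^C\rho_0^k$. Apply (F1) and let $k\to\infty$. □

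**Example 3.1.** Example 2.1 of [9] has $r=1$, $m=2$, and state matrices with entries of variance $1/36$ and $1/49$. For its transition matrix, $\nu\approx(0.46,0.29,0.25)$ and $M\approx(1.34,1.23,1.22)$. Substituting $\alpha=2/n$ in the first-order formula gives $\rho\approx0.0482\,(n-1.28)$, which reaches one near $n=22$. The table in [9] ends at $n=20$, where the largest iteration count jumps from 389 to 1882. This comparison is only indicative, since our theorems are asymptotic.

## 4. The positive definite case

In this section $q_j,\kappa_j>0$. We assume (G), and that $\alpha<\alpha_0$ or $P>0$, so that Theorem 3.1 defines $\rho$. Let $X^{(k)}$ be the fixed-point iterates for (2), started at zero.

**Theorem 4.1.** *Under these assumptions, the following hold almost surely for all large $n$.*

*(i) If $\rho>1$, then (2) has no positive semidefinite solution, and the semidefinite program [9, (10)] is unbounded.*

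*(ii) If $\rho<1$, then (2) has a maximal solution $\tilde X_n$, which is stabilizing. There are deterministic constants $C,\delta>0$, independent of $n$, such that*

$$0\le\tilde X_n-X^{(k)}\le C(1-\delta)^kI.$$

*In case (ii), $\tilde X_n$ converges strongly, jointly with the coefficients, to a solution $\tilde X$ with entries in $\mathcal D$.*

*Proof.* A solution $X\ge0$ satisfies $X\ge q_{\min}I$. Its minimizing gains satisfy

$$\Lambda_P(X)\le X-q_{\min}I, \tag{17}$$

so they are stabilizing. If $\rho_n>1$, there is no such solution. The increasing iterates $X^{(k)}$ are then unbounded, and they are feasible for the program. This proves (i).

For (ii), discard some inputs if necessary, so that $\alpha<\alpha_0$ and still $\rho<1$. Choose $k$ such that the $k$-th zero-weight iterate has norm below $1/2$ in the limit model. By (F1), the same holds for large $n$, and the $k$ minimizing gains have bounded norms. Using these gains periodically bounds all $X^{(k)}$ by $CI$.

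The iterates therefore increase to a solution $\tilde X_n\le CI$. It is stabilizing by (17), and hence maximal [4]. Let $\mathcal R$ be the iteration map and $\delta=q_{\min}/C$. By concavity, for $0\le\theta\le1$,

$$\mathcal R(\theta\tilde X_n)\ge\theta\tilde X_n+(1-\theta)\mathcal R(0)\ge\big(\theta+(1-\theta)\delta\big)\tilde X_n.$$

Thus $X^{(k)}\ge(1-(1-\delta)^k)\tilde X_n$. This uniform estimate and (F1) give the last assertion. □

From now on $\rho<1$. The letters $Y(j)$, $F(j)$, $K_j$, $L_j$ refer to the maximal solution. By (17), $\|\Lambda_P^k(1)\|$ decays exponentially in the limit model.

Write $P=P_1+P_2$ with $P_1$ strictly lower triangular and $P_2$ upper triangular. The fixed-point and Gauss–Seidel iterations are [9, (5)] with $\varepsilon=0$, and [9, (6)]. Their derivatives at $\tilde X_n$ are $\Lambda_P$ and $(I-\Lambda_{P_1})^{-1}\Lambda_{P_2}$. We call the spectral radii of these maps the *convergence factors*, and denote them by $\gamma_n$ and $\gamma_n^{GS}$.

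Spectral radii need not converge under strong convergence. The next two lemmas show that here they do.

**Lemma 4.1.** *In the limit model, $F(i)$ can be approximated within $Ce^{-ck}$ by a matrix of polynomials of degree at most $k$.*

*Proof.* Represent $\mathcal A$ faithfully on a Hilbert space. Consider a rooted tree whose vertices $\omega$ carry modes $i(\omega)$, with mode $i$ at the root. Each $\omega$ has a child $(\omega,l,j)$ of mode $j$ for every $l$ and every $j$ with $p_{i(\omega)j}>0$. On square-summable families $z=(x_\omega,u_\omega)$, define

$$(\mathbf Mz)_{\rm root}=x_{\rm root},\qquad(\mathbf Mz)_{(\omega,l,j)}=x_{(\omega,l,j)}-\sqrt{p_{i(\omega)j}}\,\big(A_l(i(\omega))x_\omega+B_l(i(\omega))u_\omega\big).$$

The operator $\mathbf M$ is bounded and onto. Indeed, setting $u_\omega=F(i(\omega))x_\omega$ turns it into the identity minus a shift, and the $k$-th power of this shift has squared norm at most $\|\Lambda_P^k(1)\|$.

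Let $\mathbf W$ be the diagonal operator of the weights $q_j,\kappa_j$, and let $\iota$ be the inclusion at the root. Completing the square with (2) shows that the minimizer of $\langle z,\mathbf Wz\rangle$ subject to $\mathbf Mz=\iota x$ has $u_{\rm root}=F(i)x$. This minimizer equals

$$\mathbf W^{-1}\mathbf M^*\mathbf S^{-1}\iota x,\qquad \mathbf S=\mathbf M\mathbf W^{-1}\mathbf M^*,$$

and $\mathbf S$ is positive and invertible. Truncate the geometric series $\mathbf S^{-1}=\epsilon\sum_k(1-\epsilon\mathbf S)^k$, with $\epsilon>0$ small. The entries of its $k$-th term are polynomials of degree $O(k)$. □

**Lemma 4.2.** *Let $W\ge0$ have the same zero pattern as $P$. In the limit model, put $Z_k=\mathcal L_W^k(1)$ and $z_k=\tau(Z_k(1))$. Then $\Gamma(W)=\lim_kz_k^{1/k}$ exists and is positive. Almost surely, the spectral radius of the finite-dimensional operator $\mathcal L_W$ converges to $\Gamma(W)$.*

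*Proof.* We have $K_j=T_jA_j$, where $T_j=(1+\kappa_j^{-1}B_jB_j^*\hat Y(j))^{-1}$ is invertible. After decoupling, $\mathbf c_j$ is free from $T_j$ and from the argument of $L_j$. So (F2) gives $\tau(L_j(Z))\asymp\tau(Z)$ for positive $Z\in\mathcal D$. It follows that $\tau(Z_k(i))\asymp z_k$ and $c^k\le z_k\le C^k$.

*Upper bound.* Replace each gain by its approximation of degree $C'k$ from Lemma 4.1. If the constant $C'$ is large, this changes $Z_k(i)$ by at most $z_k$ in norm. The result is a polynomial of degree $O(k^2)$. Thus (F3) gives

$$\|Z_k(i)\|\le Ck^C\big(\sqrt{\|Z_k(i)\|\,z_k}+z_k\big).$$

Hence $\|Z_k(i)\|\le k^Cz_k$ for $k\ge2$, after enlarging $C$. In particular, the spectral projection of $Z_k(i)$ for $[cz_k,\infty)$ has trace at least $k^{-C}$.

*Lower bound.* Suppose that $Z(j)\ge\theta E_j$ for all $j$, with projections of trace $\epsilon\in\{\tfrac23,\tfrac13,\tfrac16,\dots\}$. Decouple and apply (4) with $V=T_j\Delta_j$. This gives

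$$\mathcal L_W(Z)(i)\ge c\theta\,\mathbf c^*E\mathbf c,$$

where $\mathbf c$ stacks the $\mathbf c_j$ with $p_{ij}>0$. By (G), either $s\ge2$ or there are at least two such $j$. So $\tau(E)\ge2\epsilon$. The ambient von Neumann algebra is diffuse, so we may pass to a subprojection of trace exactly $2\epsilon$.

For these values of $\epsilon$, $(1-\sqrt{2\epsilon})^2>1/50$. By (F2), the spectral projection of $\mathcal L_W(Z)(i)$ for $[c\theta/50,\infty)$ has trace at least $\min(2\epsilon,1)$. Thus one step doubles the trace and loses only a constant factor in $\theta$.

Starting from $Z_k$, after $k'=O(\log k)$ steps we obtain

$$k^{-C}z_k\le Z_{k+k'}(i)\le k^Cz_k\qquad\text{for all }i.$$

By strong convergence, every limit point of the spectral radii lies between $(k^{-C}z_k)^{1/(k+k')}$ and $(k^Cz_k)^{1/(k+k')}$. Let $k\to\infty$. □

**Theorem 4.2.** *Under the assumptions of this section, with $\rho<1$, almost surely*

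$$\gamma_n\to\gamma:=\Gamma(P)<1,\qquad \gamma_n^{GS}\to\gamma^{GS},$$

*where $\gamma^{GS}$ is the unique $\omega>0$ with $\Gamma(P_1+P_2/\omega)=1$.*

*Proof.* The first assertion follows from Lemma 4.2 and (17).

The operator $\Lambda_{P_1}$ is positive and nilpotent. The regular splitting theorem for positive operators [13] says that $\gamma_n^{GS}<\omega$ if and only if $\operatorname{spr}\Lambda_{P_1+P_2/\omega}<1$.

Among any $N$ consecutive transitions, at least one belongs to $P_2$. So dividing $\omega$ by $\lambda\ge1$ multiplies $\Gamma(P_1+P_2/\omega)$ by a factor between $\lambda^{1/N}$ and $\lambda$. This function of $\omega$ is therefore continuous and strictly decreasing from $\infty$ to $0$. Apply Lemma 4.2 on both sides of its root. □

**Theorem 4.3.** *In Theorem 4.2, let the ensemble be uniform, with $q_j=q$ and $\kappa_j=\kappa$. Put $D=sd$ and $\vartheta=\kappa a^2/(qb^2)$. Let $z$ be the unique root in $(0,\min(1,\sigma^2))$ of*

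$$\frac\alpha s=\Big(1-\frac zD\Big)\Big(1-\frac z{\sigma^2}\Big)\Big(1+\vartheta\,\frac{1-z}z\Big), \tag{18}$$

*and put $\chi=\vartheta(1-z)/(z+\vartheta(1-z))$. Then $\gamma$ is the root in $(0,1)$ of*

$$\gamma+\frac D\gamma=z+\frac Dz+\frac{\sigma^2-z}z\Big(1-z+\chi\,\frac{D-z}z\Big), \tag{19}$$

*and $\Gamma(W)=\gamma\operatorname{spr}W$. If $p_{ij}=1/N$ for all $i,j$, then $\gamma^{GS}=\zeta^N$, where $\zeta\in(0,1)$ solves*

$$\gamma\,(\zeta^{-1}+\dots+\zeta^{-N})=N. \tag{20}$$

*Proof.* By the scalar recursion, all $Y(j)$ have the same function $e$. Put

$$u(t)=\tau\big((t^{-1}+Y(j))^{-1}\big)=t(1-e(t)).$$

Let $f(t)$ be the common value of the $t_{jl}$ at $x=u(t)/d$. The function $f$ is smooth on $[0,\infty)$, with $f(0)>0$ and positive derivative. It is bounded, because $u\le1/q$ and $h\le\alpha/\kappa$. So its iterates $f^k(0)$ increase to a fixed point $t_*$.

For $p_{ij}>0$, identity (8) reads

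$$u_{i,L_j(Z)}(t)=D\big[u_{j,Z}(f(t))-u_{j,Z}(f(0))\big].$$

Iterate it along any path $j_1,\dots,j_k$ of the chain, starting with $Z=1$, and differentiate at $t=0$:

$$\tau\big(L_{j_1}\cdots L_{j_k}(1)\big)=D^k\,u'(f^k(0))\,(f^k)'(0).$$

The right side does not depend on the path, and its $k$-th root tends to $Df'(t_*)$. Hence $\gamma=Df'(t_*)$ and $\Gamma(W)=\gamma\operatorname{spr}W$.

It remains to compute $f'(t_*)$. Consider the curve $t\mapsto(u(t),e(t))$. By (5) and (6), its point with parameter $f(t)$ is sent to its point with parameter $t$ by the map $\Psi:(g,e)\mapsto(\tilde g,\tilde e)$, where

$$\bar t=\frac g{1-e},\qquad 1-\pi=\frac\alpha{se+\kappa\bar t/b^2},\qquad \tilde g=\frac{D\pi\bar t}{\sigma^2},\qquad \tilde e=q\tilde g+D\pi e.$$

So $\Psi$ has a fixed point at parameter $t_*$, and its Jacobian there has the eigenvalue $1/f'(t_*)=D/\gamma$.

At this point put $z=D\pi$. Then $z=\sigma^2(1-e)$ and $qg=e(1-z)$, so $0<z<\min(1,\sigma^2)$. The equation for $\pi$ becomes (18). Its right side is strictly decreasing on this interval, so the root is unique.

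Put $\epsilon=(\sigma^2-z)/z$, and let $x,y$ be the differentials of $\log g$ and $\log e$. At the fixed point,

$$d\log\pi=\frac{D-z}z\big[(1-\chi)y+\chi(x+\epsilon y)\big],$$

$$\tilde x=x+\epsilon y+d\log\pi,\qquad \tilde y=(1-z)\tilde x+z\,(y+d\log\pi).$$

This linear map has determinant $D$, and its trace is the right side of (19). Its second eigenvalue is therefore $\gamma$, which proves (19).

Finally, let $p_{ij}=1/N$. The positive vector $(\zeta^j)_j$ is an eigenvector of $P_1+\zeta^{-N}P_2$ with eigenvalue $N^{-1}\sum_{k=1}^N\zeta^{-k}$. Theorem 4.2 now gives (20). □

The asymptotic ratio of the two iteration counts is $\log\gamma/\log\gamma^{GS}$. In the setting of (20), the inequality of arithmetic and geometric means gives

$$\frac{\log\gamma}{\log\gamma^{GS}}\ge\frac{N+1}{2N},$$

and the ratio tends to this bound as $\gamma\to1$.

**Example 4.1.** Let $N=3$, $p_{ij}=1/3$, $r=1$ and $\alpha=1/2$. Then $\rho=0.7\sigma^2$, so the threshold is $\sigma^2=10/7$. For $\sigma^2=\vartheta=1$, the formulas give $z\approx0.777$, $\gamma\approx0.726$ and $\gamma^{GS}\approx0.626$. The ratio of the iteration counts is about $0.68$.

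## 5. Conclusion

For the Gaussian jump systems (G), with $\alpha<\alpha_0$ or $P>0$, mean-square stabilizability has a sharp threshold. A scalar recursion determines it, and (3) gives it in closed form for uniform ensembles with $\alpha<\alpha_0$.

With positive scalar weights, the threshold separates two regimes. Above it, the LMI problem is unbounded. Below it, the number of fixed-point steps needed for a given accuracy is bounded independently of the dimension, and both iterations have deterministic limiting convergence factors.

We have not treated the critical value $\rho=1$, the range $\alpha\ge r$ when $P$ has zero entries, indefinite weights, or error bounds at finite $n$.
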